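# Learning generalized depth three circuits with arbitrary gates: a conditionally optimal quadratic blow-up

Claude

*Autonomous unpublished manuscript*

## Abstract

Bhargava, Garg, Kayal and Saha showed how to learn a degree $d$ form $f=\sum_{i=1}^s g_i(\ell_{i1},\dots,\ell_{im})$ in $n$ variables when the linear forms $\ell_{ij}$ are random and every gate $g_i$ has a trivial adjoint algebra. We bound the cost of dropping the condition on the gates while keeping the linear forms random. We work over large prime fields with $m=n^\mu$, $s=(n/m)^\kappa$ and $4k<d\le\sqrt n/m$, where $0<\mu<1/2$ and $\kappa>1$ are constants and $k=\lfloor\kappa\rfloor+1$.

For arbitrary gates, we find a circuit for $f$ with $O(s\,m^{k-1})$ gates in polynomial time. Our main result is that no polynomial time algorithm achieves $s\,m^{\kappa-1-\varepsilon}$ gates, for any $\varepsilon>0$. This lower bound assumes the hardness, against circuits, of learning sparse linear functions from few examples and of detecting planted dense subhypergraphs. The two exponents meet as $\kappa$ approaches an integer from below. Over the whole range, $s^2$ gates suffice, and under these assumptions the exponent 2 cannot be lowered. For $\kappa\ge3$, the first assumption alone rules out $s^{1+o(1)}$ gates.

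## 1 Introduction

Finding a smallest circuit for a given polynomial is NP-hard even for set-multilinear circuits of depth three [Hås90]. Efficient learning algorithms therefore often assume that the circuit is non-degenerate. The works [KS19, GKS20] derive such algorithms from lower bound proofs. Bhargava, Garg, Kayal and Saha [BGKS22] applied this method to sums of arbitrary polynomials, each depending on a few linear forms.

Their algorithm needs three non-degeneracy conditions. The first two say that certain vector spaces form direct sums, and random linear forms satisfy them whatever the gates are. The third says that each gate has a trivial adjoint algebra. It does not involve the linear forms, and it has to be checked separately for each family of gates.

Some such condition is needed to recover the original summands. If every gate is $z_1^d+\dots+z_m^d$, then the $d$-th powers can be regrouped freely. But in this example every regrouping is an equally small circuit. One might hope that the third condition serves only to make the answer unique, and that without it one can still find *some* circuit of about the right size. We show that, under two average-case hardness assumptions, this is impossible.

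### 1.1 The model and our results

A *generalized depth three circuit* with $s$ gates is an expression

$$f=T_1+\dots+T_s,\qquad T_i=g_i(\ell_{i1},\dots,\ell_{im}),\tag{1}$$

where the $g_i$ are homogeneous of degree $d$ and the $\ell_{ij}$ are linear forms in $\mathbf x=(x_1,\dots,x_n)$. Gates may be zero, so $s$ is an upper bound on the top fan-in. A *learner* is a randomized polynomial time algorithm that is given the parameters and black-box access to $f$. It describes a circuit by listing $m$ linear forms and a black box for each gate. Our lower bounds apply even if it only lists linear forms for which suitable gates exist.

Throughout, $0<\mu<1/2$ and $\kappa>1$ are constants, $n\to\infty$, and

$$m=\lfloor n^\mu\rfloor,\quad s=\lfloor (n/m)^\kappa\rfloor,\quad k=\lfloor\kappa\rfloor+1,\quad 4k<d\le\sqrt n/m.\tag{2}$$

The field is $\mathbb F=\mathbb F_p$ for a prime $n^d\le p\le 2^n$. In particular $n\ge(md)^2$ and $s\le n^{d/4}$, as in [BGKS22]. *Random linear forms* have independent uniform coefficients in $\mathbb F$.

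**Theorem 1.1** (Learning with arbitrary gates). *There is a learner with the following property. For all gates $g_1,\dots,g_s$, with probability $1-o(1)$ over random linear forms and its own coins, it outputs a generalized depth three circuit for $f$ with at most $2s\,m^{k-1}+1$ gates.*

The lower bound uses two assumptions.

**Assumption A** (Sparse linear functions). *For all constants $\delta,C>0$ and every sufficiently large constant $u$, the following holds for all large $n$ and all primes $p\le2^n$. Let $H$ be a uniform $n\times\lceil n^{1+\delta}\rceil$ matrix over $\mathbb F_p$, and let $e$ be a uniform vector with exactly $u$ nonzero entries. No Boolean circuit of size $n^C$ finds $e$ from $(H,He)$ with probability at least $1/2$.*

For $p=2$ this is the problem of learning sparse parities from few examples [KS06, BGR15]. In general it is the problem of decoding a random linear code from $u$ errors. Decoding over large fields is a common cryptographic assumption [IPS09], usually with more errors than here. Information set decoding takes time $n^{\delta u+O(1)}$, and the assumption asks only that the best exponent tend to infinity with $u$. We use it only for the prime $p$ of the learning problem.

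**Assumption B** (Planted dense subhypergraph). *Fix constants $0<\gamma<1/2$ and $1<b<\beta$, and an integer $u>2\beta$. In the null distribution, each $u$-subset of $[V]$ is an edge independently with probability $V^{\beta-u}$. In the planted distribution, each vertex first joins a set $S$ independently with probability $V^{\gamma-1}$, and subsets of $S$ are edges with probability $V^{\gamma(b-u)}$ instead. No polynomial size circuit family distinguishes the two with advantage at least $1/2$ for infinitely many $V$.*

This is the planted form of the log-density conjecture [BCC+10, CDM17]. Dhawan, Mao and Wein [DMW23, Theorem 2.2] prove that polynomial tests of degree $V^{o(1)}$ fail in this range. Such bounds are only evidence of hardness; see [Mao26].

**Theorem 1.2** (Main lower bound). *Suppose Assumptions A and B hold. For every $\varepsilon>0$, every learner and all large $n$, there are gates $g_1,\dots,g_s$ such that, for random linear forms, the learner has probability $o(1)$ of outputting either*

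1. *a generalized depth three circuit for $f$ with at most $n^{\kappa-\varepsilon}/m$ gates, or*
2. *an arithmetic circuit of any depth for $f$ of size at most $n^{\kappa+1-\varepsilon}$.*

Since $n^\kappa/m\sim s\,m^{\kappa-1}$, the best achievable blow-up in top fan-in lies between $m^{\kappa-1}n^{-\varepsilon}$ and $O(m^{k-1})$.

**Corollary 1.3.** *For every choice of parameters in (2), some learner achieves $s^2$ gates for arbitrary $g_i$ and random linear forms. Under Assumptions A and B, for each $c<2$ there are $\mu,\kappa$ for which no learner achieves $s^c$ gates.*

*Proof.* The first claim follows from Theorem 1.1 because $m^{k-1}\le m^\kappa=o(s)$. The bound in Theorem 1.2 is $s^{c'+o(1)}$ with $c'=(\kappa-\varepsilon-\mu)/(\kappa(1-\mu))$. This tends to 2 as $\mu\to1/2$ and $\kappa\to\infty$. ∎

A polynomial blow-up already follows from the first assumption.

**Theorem 1.4.** *Suppose Assumption A holds and $\kappa\ge3$. For every learner there is $\varepsilon>0$ such that, for all large $n$, some gates $g_1,\dots,g_s$ have the following property. For random linear forms, the learner outputs a generalized depth three circuit for $f$ with at most $s^{1+\varepsilon}$ gates with probability $o(1)$.*

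**Remarks.**

1. The hard instances satisfy the first two conditions of [BGKS22] with high probability (Lemma 2.1).
2. The hard gates are sums of powers of linear forms, with at most $n^\kappa$ powers in total. So $f$ has an arithmetic circuit of size $O(n^{\kappa+1}/m^{\kappa-1}+n^{\kappa+1/2})$. For small $\varepsilon$, this is polynomially below the bound in Theorem 1.2(2).
3. The hard gates may depend on the learner and are not given to it. They are fixed before the linear forms are drawn.

### 1.2 Techniques and proof overview

Suppose every gate is a sum of powers. Then $f=\sum_j\lambda_j^d$, where the points $\lambda_j\in\mathbb F^n$ lie in $s$ independent random subspaces of dimension at most $m$. We choose the gates so that there are about $n^{\kappa-\varepsilon}$ points and their shuffled list looks uniformly random. A sum of powers of uniformly random points has no small circuit, so a good learner would distinguish the two lists.

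We first hide one subspace. Give each vertex of a hypergraph a random vector, and each edge a random combination of the vectors of its vertices. The edges of a planted dense part give many points in one small subspace. By Assumption A, the other edges give points that look uniform.

Repeating this for $s$ subspaces requires distinguishing advantage far below $1/s$, whereas Assumption B only bounds it by a constant. Symmetry closes this gap. A test invariant under $\mathrm{GL}_n$ learns essentially nothing from any $\sqrt n$ uniform points. As a result, its acceptance probability becomes extremely concentrated when the input is padded with fresh points. Any inverse polynomial advantage can therefore be raised to nearly 1.

The other difficulty is that a subspace with about $m^\beta$ points needs about $n^\beta$ uniform points to hide it. Placing those points in gates of their own would cost $n^\beta/m$ gates, too many for a tight bound. Instead we replace them by slightly sparser hidden subspaces, and repeat. This costs only about $(n/m)^\beta$ gates.

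### 1.3 Related work

The first stage of our algorithm is that of [BGKS22], and we credit the borrowed steps below. The link between these decompositions and subspace clustering appears in [KP19, CGK+24], where it is used to design algorithms. Our merging step adapts the linear dependence tests of [HM13, BCPV19] for robust subspace recovery. Hardt and Moitra [HM13] also prove worst-case hardness of that problem under the small set expansion hypothesis. Their instances, like those of [Hås90], do not have random linear forms.

Hardness of finding a random subspace among random points was proposed as an assumption in [DKL09]. Planted dense subhypergraphs were combined with a pseudorandomness assumption in [ABW10]. Gascón et al. [GIK+24] use syndrome decoding to hide linear relations in a shuffled list, which is similar to one level of our construction for Theorem 1.4. Amplification by random embedding or resampling appears in [HS23, ASSVV23] for planted clique and $k$-SUM. Our covering argument follows the hard-core lemma [Imp95].

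We know of no earlier hardness result for circuits with random linear forms in the parameter range of [BGKS22].

### 1.4 Roadmap of the paper

Section 2 proves Theorem 1.1. Section 3 constructs the hard gates and proves Theorems 1.2 and 1.4. Section 4 lists open problems.

## 2 The learning algorithm and its analysis

For a space $W$ of linear forms, let $W^j$ be the span of all products of $j$ elements of $W$. Put $W_i=\langle\ell_{i1},\dots,\ell_{im}\rangle$. Write $\langle\partial^{=j}h\rangle$ for the span of the order $j$ derivatives of $h$, and $\partial_v$ for the derivative in direction $v$.

Since $p>d$, two standard facts hold for $j\le d$:

- Homogeneous constant-coefficient differential operators of order $j$ form the dual space of $\mathbb F[\mathbf x]_j$.
- A form $h$ of degree $j$ lies in $W^j$ exactly when $\partial_vh=0$ for every $v$ at which all of $W$ vanishes [BGKS22, Lemma 2].

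### 2.1 Non-degeneracy conditions

**Lemma 2.1.** *With probability $1-o(1)$ over random linear forms, each $W_i$ has dimension $m$, and the following hold for all gates.*

1. *The sum $\sum_iW_i^j$ is direct for $k\le j\le d$.*
2. *$\langle\partial^{=j}f\rangle=\bigoplus_i\langle\partial^{=j}T_i\rangle$ for $k\le j\le d-k$.*

These statements give the first two conditions of [BGKS22] at every order from $k$ to $d-k-1$. That range includes the order $\lceil2\log s/\log n\rceil$ used there.

*Proof.* We show that the degree $k$ monomials in $\ell_{i1},\dots,\ell_{im}$, taken over all $i$, are linearly independent with high probability.

Let $c=\lfloor n/m\rfloor$. Since $\kappa<k$, we have $s\le\binom{c+k-1}{k}$ for large $n$. Powers of linear forms span $\mathbb F[y_1,\dots,y_c]_k$, so there are linear forms $a_1,\dots,a_s$ in $c$ variables with independent $k$-th powers. Take disjoint groups $\mathbf x_1,\dots,\mathbf x_m$ of $c$ variables and set $\ell_{ij}=a_i(\mathbf x_j)$.

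A relation among the monomials splits by multidegree in these groups, and each multidegree contains one monomial for each $i$. Setting all groups equal gives a relation among the $a_i^k$, so the coefficients vanish. Hence some maximal minor of the coefficient matrix is a nonzero polynomial of degree at most $kn^k$. By the Schwartz–Zippel lemma, random forms fail with probability at most $kn^k/p$.

Independence gives $\dim W_i=m$, and item 1 for $j=k$. For larger $j$, suppose $\sum_i h_i=0$ with $h_i\in W_i^j$. The case $j=k$ shows that every order $j-k$ derivative of every $h_i$ vanishes. So $h_i=0$.

Item 2 uses the duality idea of [BGKS22, Lemma 6]. Fix $i$ and an operator $\Delta$ of order $j$. By item 1, some $\Delta'$ agrees with $\Delta$ on $W_i^j$ and vanishes on the other spaces $W_{i'}^j$. An order $j$ operator that vanishes on $W^j$ also vanishes on $W^d$, as one sees by taking $d-j$ further derivatives. Hence $\Delta'f=\Delta T_i$. This shows that $\langle\partial^{=j}f\rangle$ is the sum of the spaces $\langle\partial^{=j}T_i\rangle$. The sum is direct by item 1 in degree $d-j$. ∎

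### 2.2 The algorithm

Let $U=\langle\partial^{=k}f\rangle$, $U'=\langle\partial^{=k+1}f\rangle$ and $U_i=\langle\partial^{=k}T_i\rangle$. The *adjoint algebra* consists of the pairs of linear maps $D:U\to U$ and $E:U'\to U'$ with $\partial_vD=E\partial_v$ for all $v$.

**Algorithm 1** (Learning with arbitrary gates)

1. Compute the adjoint algebra and choose a uniform element $(D,E)$.
2. Factor the characteristic polynomial of $D$ over $\mathbb F$. For each projection $P$ of the primary decomposition of $U$, set
$$h=\frac{(d-k)!}{d!}\sum_{|\alpha|=k}\binom k\alpha\,\mathbf x^\alpha\,P(\partial^\alpha f).$$
Compute the smallest space $Y$ of linear forms with $h\in Y^d$. Call $(h,Y)$ a *piece*. To *merge* pieces, add their polynomials and add their spaces.
3. While the sum of the spaces $Y^k$ is not direct, merge an inclusion-minimal family of pieces for which it is not direct.
4. While two pieces have $\dim Y\le m/2$, merge them. Output one gate for each piece.

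*Proof of Theorem 1.1.* Since $k$ is constant, derivatives and linear dependencies of black boxes can be computed in randomized polynomial time [Kay11; BGKS22, Fact 22 and Lemma 28]. The space $Y$ is the annihilator of $\{v:\partial_vh=0\}$. A minimal family in step 3 is found by greedy deletion. Everything else is linear algebra and univariate factoring.

Assume the conclusions of Lemma 2.1. As in [BGKS22, Theorem 2.1], $D$ preserves each $U_i$. Indeed, if $q\in U_i$ and $W_i$ vanishes at $v$, then $\partial_vDq=E\partial_vq=0$. Therefore $Dq\in W_i^{d-k}\cap U=U_i$.

The pair of projections onto the $i$-th summands of $U$ and $U'$ belongs to the adjoint algebra. So adding a uniform scalar to $D|_{U_i}$ does not change the distribution of $D$. Except with probability $(\dim U)^2/p\le n^{2k}/p$, no two restrictions $D|_{U_i}$ share an eigenvalue over $\overline{\mathbb F}$. In that case each $P$ has its image in a single $U_i$. Being a polynomial in $D$, it vanishes on the other summands.

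For $a\in\mathbb F^n$, we then have

$$h(a)=\frac{(d-k)!}{d!}\,(P\,\partial_a^kT_i)(a).$$

This depends only on the values of $W_i$ at $a$. Since $p>d$, it follows that $h\in W_i^d$, and so $Y\subseteq W_i$. Euler's identity shows that the pieces sum to $f$.

By Lemma 2.1(1), any relation among the spaces $Y^k$ splits according to $i$. Thus a minimal family in step 3 lies in a single $W_i$, and so does the merged piece. When step 3 ends,

$$\sum\dim Y\le\sum\dim Y^k\le\sum_i\dim W_i^k\le s\,m^k.$$

Step 4 does not increase $\sum\dim Y$ and keeps each dimension at most $m$. At the end, all pieces but at most one have dimension greater than $m/2$. So there are at most $2s\,m^{k-1}+1$ pieces. ∎

## 3 Hardness of learning random circuits

Write $X\approx_C X'$ if no Boolean circuit of size $n^C$ distinguishes $X$ from $X'$ with advantage greater than $n^{-C}$. Circuits may use random bits. We ignore the exponentially small errors from rounding and from sampling field elements, matrices and permutations.

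A *pattern* is a matrix $G\in\mathbb F^{m_0\times t}$ with $m_0\le m$. Its *block* is the list of $t$ columns of $LG$, for uniform $L\in\mathbb F^{n\times m_0}$. The $1\times1$ pattern $(1)$ gives one uniform point, which we call a *free point*.

For a list $\Gamma$ of patterns, $\mathcal B(\Gamma)$ is obtained by drawing their blocks independently and shuffling all the points uniformly. If $\Gamma$ is random, $\mathcal B(\Gamma)$ is the resulting mixture. We write $\mathcal U(N)$ for $N$ free points, and $\mathcal P(G,N)$ for the block of $G$ shuffled with $N-t$ free points.

**Definition 3.1.** A *$C$-disguise with $R$ points* is a random list $\Gamma$ of at most $s$ patterns, with $R$ columns in total, such that $\mathcal B(\Gamma)\approx_C\mathcal U(R)$.

### 3.1 Amplifying invariant tests

**Lemma 3.2** (Concentration under padding). *Let $0\le m_0\le n/2$, $n\le N\le n^{O(1)}$ and $0\le M\le N/2$. Let $\psi(L,y_1,\dots,y_N)\in[0,1]$, where $L\in\mathbb F^{n\times m_0}$ and $y_j\in\mathbb F^n$. Suppose $\psi$ is symmetric in the $y_j$ and invariant under the simultaneous action of $\mathrm{GL}_n$ on all its arguments. Then, for uniform arguments, any prime $p$ and large $n$,*

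$$\operatorname{Var}\big(\mathbb E[\psi\mid L,y_1,\dots,y_M]\big)\le2^{1-\sqrt n}.$$

*Proof.* Fix $L$ of full column rank. The mean $a$ of $\psi(L,\cdot)$ is the same for all such $L$.

We use the Hoeffding decomposition [O'D14, Section 8.3]. It writes $\psi(L,\cdot)=\sum_{I\subseteq[N]}\psi_I$ with orthogonal terms, and conditioning on $y_1,\dots,y_j$ keeps exactly the terms with $I\subseteq[j]$. By symmetry, $\mathbb E\psi_I^2=w_{|I|}$ depends only on $|I|$. Hence

$$v_j:=\operatorname{Var}\big(\mathbb E[\psi(L,\cdot)\mid y_1,\dots,y_j]\big)=\sum_{i\ge1}\binom ji w_i.$$

Let $J=\lceil\sqrt n\rceil$. The group $\mathrm{GL}_n$ is transitive on tuples $(L,y_1,\dots,y_J)$ of full column rank, so the conditional mean is constant on them. Full rank fails with probability at most $p^{m_0+J-n}$. Therefore

$$w_1+\dots+w_J\le v_J\le2^{J-n/2}.$$

For $i>J$, we have $\binom Mi\le2^{-i}\binom Ni\le2^{-J}\binom Ni$. Since $v_N\le1$,

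$$v_M\le N^J2^{J-n/2}+2^{-J}.$$

Finally, $L$ fails to have full rank with probability at most $2^{-n/2}$. So the mean squared distance of $\mathbb E[\psi\mid L,y_1,\dots,y_M]$ from $a$ is at most $2^{-J}+2^{-\Omega(n)}$. This bounds its variance. ∎

The first application is a search-to-decision reduction.

**Lemma 3.3.** *Suppose Assumption A holds. Fix $\delta,C>0$ and put $V=2\lceil n^{1+\delta}\rceil$. For every sufficiently large constant $u$, all large $n$ and all primes $p\le2^n$,*

$$(H,He)\approx_C(H,y),$$

*where $H\in\mathbb F^{n\times V}$ and $y\in\mathbb F^n$ are uniform, and $e$ is uniform of weight $u$.*

*Proof.* Suppose that for infinitely many $n$ some test of size $n^C$ has advantage greater than $\theta=n^{-C}$. Before running it, multiply $H$ and $y$ by a common uniform element of $\mathrm{GL}_n$. Also permute the columns of $H$ and multiply them by independent uniform nonzero scalars. Neither distribution changes.

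Let $\phi(H,y)$ be the resulting acceptance probability. Let $a_0$ and $a_1$ be its means in the uniform and planted cases. For $H'$ with $V/2$ columns, let $\Phi(H',y)$ be the mean of $\phi$ after appending $V/2$ uniform columns to $H'$.

If $(H',y)$ is uniform, apply Lemma 3.2 with $L=y$. By Chebyshev's inequality, $|\Phi-a_0|\le\theta/8$ except with probability $2^{-\Omega(\sqrt n)}$.

If $y=H'e$ for a fixed $e$ of weight $u$, invariance lets us assume that $e=(1,\dots,1,0,\dots,0)$. Apply Lemma 3.2 with $L$ equal to the first $u$ columns, with $y$ equal to their sum, and with $N=V-u$ and $M=V/2-u$. It gives $|\Phi-a_1|\le\theta/8$ with the same error bound.

Estimating $\Phi$ by sampling therefore distinguishes the two cases with error $2^{-\Omega(\sqrt n)}$.

Now, given $(H',H'e)$, replace column $j$ of $H'$ by a fresh column. The pair becomes uniform if $e_j\ne0$, and remains planted if $e_j=0$. Testing each $j$ separately reveals the support of $e$. Those $u$ columns are independent with high probability, so linear algebra gives $e$. The circuit has size $n^{C'}$, with $C'$ depending only on $C$ and $\delta$. For large $u$, this contradicts Assumption A. ∎

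### 3.2 Hiding one subspace

**Theorem 3.4.** *Suppose Assumptions A and B hold. Fix $1\le b_0<\beta_0$ and $C>0$, and put $N=\lceil n^{\beta_0}\rceil$. For all large $n$ there is a random pattern $G$, with between $m^{b_0}$ and $N/2$ columns, such that $\mathcal P(G,N)\approx_C\mathcal U(N)$.*

*Proof.* Call a pattern *admissible* if it has $m$ rows and between $m^{b_0}$ and $N/2$ columns. Put $\theta=n^{-C}$. Suppose that, for infinitely many $n$, every distribution on admissible patterns has a distinguisher of size $n^C$ and advantage greater than $\theta$.

**Step 1: a short list of tests catches every pattern.** Precede each test by a uniform shuffle and a uniform element of $\mathrm{GL}_n$. Let $\phi$ be its acceptance probability. Let $a_0$ be the mean of $\phi$ on $\mathcal U(N)$, and $a_G$ its mean on $\mathcal P(G,N)$ for a fixed $G$. Say that the test *catches* $G$ if $|a_G-a_0|\ge\theta/2$.

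Apply our supposition to the uniform distribution on the admissible patterns not yet caught. The resulting test catches at least a $\theta/2$ fraction of them. There are at most $Np^{mN}$ admissible patterns. So repeating this gives $O(\theta^{-1}mN\log p)=n^{O(1)}$ tests that together catch all of them.

**Step 2: one detector with small error.** For a list $X$ of $M\le N/2$ points and one of these tests, let $\Phi(X)$ be the mean of $\phi$ after appending $N-M$ free points. By Lemma 3.2 and Chebyshev's inequality, each of the following holds except with probability $2^{-\Omega(\sqrt n)}$:

- If $X\sim\mathcal U(M)$, then $|\Phi(X)-a_0|\le\theta/16$.
- If $X\sim\mathcal P(G,M)$, where $G$ has $t\le M$ columns, then $|\Phi(X)-a_G|\le\theta/16$.

For the second statement, take $\psi(L,y_1,\dots,y_{N-t})=\phi(LG,y_1,\dots,y_{N-t})$ and note that $M-t\le(N-t)/2$.

The detector estimates $\Phi(X)$ to within $\theta/16$ for every test in the list. It accepts if some estimate differs from that test's $a_0$ by more than $\theta/4$. It rejects $\mathcal U(M)$, and accepts $\mathcal P(G,M)$ for every admissible $G$ with $t\le M$, with error $o(1)$ uniformly in $M$ and $G$. Its size is $n^{C_1}$, where $C_1$ depends only on $C$ and $\beta_0$.

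**Step 3: the detector finds planted subhypergraphs.** Choose constants with

$$b_0<b<\beta<\beta_0,\qquad \delta>0,\qquad(1+\delta)\beta<\beta_0,\qquad \mu b_0/b<(1+\delta)\gamma<\mu.$$

Put $V=2\lceil n^{1+\delta}\rceil$. Then $\gamma<1/2$ and

$$V^\gamma=o(m),\qquad m^{b_0}=o(V^{\gamma b}),\qquad V^\beta=o(N).\tag{3}$$

Let $u>2\beta$ be a large constant, fixed below. Given a $u$-uniform hypergraph on $[V]$, reject if it has more than $N/2$ edges. Otherwise draw a uniform $H\in\mathbb F^{n\times V}$. For each edge, draw a uniform vector $e$ whose support is that edge, and form the point $He$. Shuffle these points and run the detector.

To analyze this test, generate the planted hypergraph from a null hypergraph $\mathcal H_0$. Delete the edges of $\mathcal H_0$ inside $S$, and add an independent hypergraph $\mathcal H_1$ on $S$ with the planted edge probability. The expected number of deleted edges is at most $V^{\beta-(1-\gamma)u}=o(1)$, so we may omit the deletion.

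Let $M_0$ be the number of edges of $\mathcal H_0$. We may also replace those edges by $M_0$ independent uniform $u$-sets, because a repetition occurs with probability $O(V^{2\beta-u})=o(1)$. Their points are then $He_1,\dots,He_{M_0}$ for independent uniform vectors $e_j$ of weight $u$.

With probability $1-o(1)$, we have $|S|=\Theta(V^\gamma)$ and $M_0=O(V^\beta)$, and $\mathcal H_1$ has $t=\Theta(V^{\gamma b})$ edges. The points from $\mathcal H_1$ are the columns of $H_SG$, where $H_S$ consists of the columns of $H$ indexed by $S$, and $G$ is independent of $H$. By (3), $M_0+t\le N/2$, and $G$ is admissible once it is padded with zero rows.

Condition on such $M_0$, $S$ and $G$. Replace $He_1,\dots,He_{M_0}$ by independent uniform points, one at a time. Each replacement defines a test for Lemma 3.3: given $(H,y)$, use $y$ as the point in question, generate all other points using $H$, and run the detector. This test has size $n^{C_2}$, where **$C_2$ does not depend on $u$**.

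Choose $u$ so that Lemma 3.3 holds with exponent $\max(C_2,\beta_0+1)$. All replacements together change the acceptance probability by at most $Nn^{-\beta_0-1}=o(1)$.

After the replacements, the list is $\mathcal U(M_0)$ in the null case and $\mathcal P(G,M_0+t)$ in the planted case. By Step 2, our hypergraph test has advantage $1-o(1)$ for infinitely many $V$. This contradicts Assumption B. ∎

### 3.3 Hiding many subspaces

A *move* replaces a sublist $\Gamma_1$ of the current list of patterns by a random list $\Gamma_1'$ with the same number of columns, where $\mathcal B(\Gamma_1)\approx_{C+k}\mathcal B(\Gamma_1')$.

**Observation 3.5.** *Start with $R$ free points and make at most $n^k$ moves, each chosen according to the current list. The resulting random list $\Gamma$ satisfies $\mathcal B(\Gamma)\approx_C\mathcal U(R)$.*

*Proof.* Condition on the list before a move. The blocks outside $\Gamma_1$ are independent of the others, so their values and positions can be hard-wired into a distinguisher. Thus each move changes the acceptance probability of a circuit of size $n^C$ by at most $n^{-C-k}$. Sum over the moves. ∎

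**Lemma 3.6.** *Suppose Assumptions A and B hold. For $C>0$, $0<\varepsilon<\kappa-1$ and all large $n$, there is a $C$-disguise with $R=\lceil4n^{\kappa-\varepsilon}\rceil$ points.*

*Proof.* Put $\eta=\varepsilon/8$, $\xi_j=1+j\eta$ and $N_j=\lceil n^{\xi_j}\rceil$. Only a constant number of indices $j\ge1$ satisfy $N_j\le R$. For each, take a random pattern $G_j$ from Theorem 3.4, with $b_0=\xi_{j-1}$, $\beta_0=\xi_j$ and exponent $C+k$.

Start with $R$ free points. While at least $N_1$ remain, let $j$ be the largest index such that at least $N_j$ remain. Replace $N_j$ free points by a fresh sample of $G_j$, together with enough free points to keep the total fixed. This is a move, and it uses up at least $m^{\xi_{j-1}}$ free points.

Fewer than $N_{j+1}$ free points remain when index $j$ is first used. For large $n$ we also have $\xi_{j-1}\le\kappa-\varepsilon$. Since $n/m\ge\sqrt n$, the number of moves with index $j$ is at most

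$$\frac{N_{j+1}}{m^{\xi_{j-1}}}\le2n^{2\eta}(n/m)^{\kappa-\varepsilon}\le2n^{-\varepsilon/4}(n/m)^\kappa=o(s).$$

At the end, group the remaining free points into identity patterns of size at most $m$. This does not change their distribution, and it adds at most $\lceil N_1/m\rceil=o(s)$ patterns. There are at most $s$ patterns in all, and Observation 3.5 applies. ∎

**Lemma 3.7.** *Suppose Assumption A holds and $\kappa\ge3$. For every $C>0$ there is $\varepsilon>0$ such that, for all large $n$, there is a $C$-disguise with $R$ points, where $2m\,s^{1+\varepsilon}\le R\le n^\kappa$.*

*Proof.* Since $\mu<1/2$, we can choose $\delta>0$ with $(1+\delta)(1+\mu)<3(1-\mu)$. Put $V=2\lceil(nm)^{1+\delta}\rceil$. For a large constant $u$, let

$$j_*=\lfloor\log_um\rfloor,\qquad R=\lfloor s/2\rfloor(u+1)^{j_*}.$$

Then $R\le sm^2\le n^\kappa$. Also $R=\Omega(s\,m^{\log_u(u+1)})$, which gives the required lower bound on $R$ for some $\varepsilon>0$.

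A pattern of *level $j$* will have $u^j$ rows and $(u+1)^j$ columns. Start with $R$ free points, which have level 0.

Whenever there are $V+1$ patterns $G_0,\dots,G_V$ of one level $j<j_*$, draw $e\in\mathbb F^V$ uniformly of weight $u$. Let $a_1,\dots,a_u$ be its support. Replace $G_0,G_{a_1},\dots,G_{a_u}$ by the level $j+1$ pattern $G'$ defined by

$$[L_{a_1}\mid\cdots\mid L_{a_u}]\,G'=\Big[L_{a_1}G_{a_1}\ \Big|\ \cdots\ \Big|\ L_{a_u}G_{a_u}\ \Big|\ \Big(\sum_ae_aL_a\Big)G_0\Big].$$

Both before and after this operation, the points of the sublist are the columns of $L_0G_0,\dots,L_VG_V$. Before it, $L_0$ is independent and uniform. After it, $L_0=\sum_ae_aL_a$.

Apply Lemma 3.3 with $nm$ in place of $n$. Read $L_1,\dots,L_V$ from the first $nu^j$ entries of the columns of $H$, and read $L_0$ from $y$. Computing and shuffling the points takes polynomial size, with an exponent independent of $u$. So for large $u$ the operation is a move.

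Each move reduces the number of patterns, so there are at most $R$ moves. At the end, each level below $j_*$ has at most $V$ patterns, and level $j_*$ has at most $s/2$. Since $j_*V=o(s)$, Observation 3.5 completes the proof. ∎

### 3.4 From hidden subspaces to hardness of learning

We identify a point $\lambda\in\mathbb F^n$ with a linear form. The next lemma is a crude version of the standard monomial bound used in [NW15].

**Lemma 3.8.** *Let $r\le d$, and let $Q\subseteq\mathbb F[\mathbf x]_r$ be a subspace with $\dim Q<\binom{\lceil n/4\rceil}{r}$. For large $n$, a uniform $\lambda$ satisfies $\Pr[\lambda^r\in Q]\le p^{-2n/3}$.*

*Proof.* Let $Z=\{\lambda:\lambda^r\in Q\}$. The coefficients of $\lambda^r$ are nonzero multiples of the degree $r$ monomials in the coordinates of $\lambda$. So these monomials span a space of dimension at most $\dim Q$ as functions on $Z$.

Fix a monomial order. The standard monomials of the vanishing ideal of $Z$ form a basis of the functions on $Z$. They are closed under taking divisors and have individual degrees below $p$. None involves $\lceil n/4\rceil$ or more variables, since its multilinear divisors of degree $r$ would contradict the dimension bound. Hence $|Z|\le2^np^{n/4}\le p^{n/3}$, using $p\ge2^{12}$. ∎

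The size of an arithmetic circuit is its number of nodes, with fan-in two.

**Proposition 3.9.** *For every learner there is a constant $C$ with the following property. Suppose there is a $C$-disguise with $R$ points, where $n\le R\le n^\kappa$. Then there are gates such that, for random linear forms, the learner has probability $o(1)$ of outputting either a generalized depth three circuit for $f$ with at most $R/(2m)$ gates, or an arithmetic circuit for $f$ of size at most $nR/4$.*

*Proof.* Put $r=2k-1$. Given a list $X=(\lambda_1,\dots,\lambda_R)$, run the learner on $f_X=\sum_j\lambda_j^d$. Accept if any of the following occurs.

- **(i)** The powers $\lambda_j^k$ are linearly dependent.
- **(ii)** The learner lists at most $R/(2m)$ tuples of $m$ linear forms, with spans $Y_i$, and every $\lambda_j^r$ lies in $\sum_iY_i^r$.
- **(iii)** The learner outputs an arithmetic circuit of size at most $nR/4$ that computes $f_X$.

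Events (i) and (ii) are checked by linear algebra. Event (iii) is checked with exponentially small error by evaluation at a random point of a large extension field. So the test has size $n^C$ for a constant $C\ge1$ independent of $R$.

Suppose (i) fails. For each $j$, some operator of order $k$ sends $\lambda_j^k$ to 1 and the other $k$-th powers to 0. It sends $f_X$ to $\binom dk\lambda_j^{d-k}$. Further differentiation gives

$$\langle\partial^{=d-a}f_X\rangle=\langle\lambda_1^a,\dots,\lambda_R^a\rangle\qquad(a\le d-k).\tag{4}$$

If $f_X\in\sum_iY_i^d$, then (4) with $a=r$ puts every $\lambda_j^r$ in $\sum_iY_i^r$. So the test accepts whenever the learner succeeds in either sense.

Next let $X\sim\mathcal U(R)$. We bound the three events using Lemma 3.8.

For (i), we have $R=o(n^k)$. Exposing the points one at a time bounds its probability by $Rp^{-2n/3}$.

For (ii), there are at most $p^{nR/2}$ choices of the spaces $Y_i$. For each choice,

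$$\dim\sum_iY_i^r\le R\,m^{2k-2}\le n^{\kappa+k-1}=o(n^r).$$

So the probability of (ii) is at most $p^{nR/2}p^{-2nR/3}$.

For (iii), each node is a variable, a constant, or the sum or product of two earlier nodes. This gives at most $n+p+2(nR)^2\le p^2$ choices per node. Such circuits therefore compute at most $p^{nR/2}$ polynomials. If (i) fails, then by (4), $f_X$ determines a space of dimension $R$ containing every $\lambda_j^k$. So the probability of (iii) without (i) is also at most $p^{nR/2}p^{-2nR/3}$.

The test thus accepts $\mathcal U(R)$ with probability $o(1)$. The same is then true of $\mathcal B(\Gamma)$, where $\Gamma$ is the disguise. By averaging, it is true for some fixed value of $\Gamma$.

For each pattern $G_i$ in this list, define

$$g_i(\mathbf z)=\sum_{\text{columns }c\text{ of }G_i}(c\cdot\mathbf z)^d,$$

padding $G_i$ to $m$ rows with zeros. Let any remaining gates be zero. If the $\ell_{ij}$ are the columns of a uniform matrix $L_i$, then $g_i(\ell_{i1},\dots,\ell_{im})$ is the sum of the $d$-th powers of the columns of $L_iG_i$. Hence (1), with random linear forms, has exactly the distribution of $f_X$ for $X\sim\mathcal B(\Gamma)$. The learner succeeds on it with probability $o(1)$. ∎

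*Proof of Theorems 1.2 and 1.4.* Take $C$ from Proposition 3.9. For Theorem 1.2, we may assume $\varepsilon<\kappa-1$ and use the disguise of Lemma 3.6. For Theorem 1.4, use the disguise of Lemma 3.7. ∎

## 4 Conclusion and open problems

Under Assumptions A and B, the adjoint algebra condition of [BGKS22] is needed for efficiency as well as for uniqueness. In the range (2), it can be dropped at the cost of squaring the top fan-in, and no smaller exponent works throughout that range. Three questions remain.

1. **Between the integers.** Our bounds on the blow-up differ by a factor of about $m^{k-\kappa}$. Does the true exponent vary continuously with $\kappa$, or does it jump at each integer?
2. **Known gates.** Does the lower bound hold when the learner is told the gates, or when all gates equal one explicit polynomial?
3. **Other fields and assumptions.** Is there a similar bound over $\mathbb Q$? Does Theorem 1.2 follow from Assumption A alone?

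## References

- [ABW10] B. Applebaum, B. Barak, A. Wigderson. Public-key cryptography from different assumptions. STOC 2010.
- [ASSVV23] S. Agrawal, S. Saha, N. Schwartzbach, A. Vanukuri, P. Vasudevan. $k$-SUM in the sparse regime. arXiv:2304.01787.
- [BCC+10] A. Bhaskara, M. Charikar, E. Chlamtáč, U. Feige, A. Vijayaraghavan. Detecting high log-densities: an $O(n^{1/4})$ approximation for densest $k$-subgraph. STOC 2010.
- [BCPV19] A. Bhaskara, A. Chen, A. Perreault, A. Vijayaraghavan. Smoothed analysis in unsupervised learning via decoupling. FOCS 2019.
- [BGKS22] V. Bhargava, A. Garg, N. Kayal, C. Saha. Learning generalized depth three arithmetic circuits in the non-degenerate case. RANDOM 2022. Numbering follows the version of July 16, 2022.
- [BGR15] A. Bhattacharyya, A. Gadekar, N. Rajgopal. On learning $k$-parities with and without noise. arXiv:1502.05375.
- [CDM17] E. Chlamtáč, M. Dinitz, Y. Makarychev. Minimizing the union: tight approximations for small set bipartite vertex expansion. SODA 2017.
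- [CGK+24] P. Chandra, A. Garg, N. Kayal, K. Mittal, T. Sinha. Learning arithmetic formulas in the presence of noise: a general framework and applications to unsupervised learning. ITCS 2024.
- [DKL09] Y. Dodis, Y. Kalai, S. Lovett. On cryptography with auxiliary input. STOC 2009.
- [DMW23] A. Dhawan, C. Mao, A. Wein. Detection of dense subhypergraphs by low-degree polynomials. arXiv:2304.08135.
- [GIK+24] A. Gascón, Y. Ishai, M. Kelkar, B. Li, Y. Ma, M. Raykova. Computationally secure aggregation and private information retrieval in the shuffle model. CCS 2024.
- [GKS20] A. Garg, N. Kayal, C. Saha. Learning sums of powers of low-degree polynomials in the non-degenerate case. FOCS 2020.
- [Hås90] J. Håstad. Tensor rank is NP-complete. J. Algorithms, 1990.
- [HM13] M. Hardt, A. Moitra. Algorithms and hardness for robust subspace recovery. COLT 2013.
- [HS23] S. Hirahara, N. Shimizu. Hardness self-amplification: simplified, optimized, and unified. STOC 2023.
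- [Imp95] R. Impagliazzo. Hard-core distributions for somewhat hard problems. FOCS 1995.
- [IPS09] Y. Ishai, M. Prabhakaran, A. Sahai. Secure arithmetic computation with no honest majority. TCC 2009.
- [Kay11] N. Kayal. Efficient algorithms for some special cases of the polynomial equivalence problem. SODA 2011.
- [KP19] J. Kileel, J. Pereira. Subspace power method for symmetric tensor decomposition. arXiv:1912.04007.
- [KS06] A. Klivans, R. Servedio. Toward attribute efficient learning of decision lists and parities. JMLR, 2006.
- [KS19] N. Kayal, C. Saha. Reconstruction of non-degenerate homogeneous depth three circuits. STOC 2019.
- [Mao26] S. Mao. The polynomial-time low-degree conjecture is false. arXiv:2607.20318.
- [NW15] Z. Nie, A. Wang. Hilbert functions and the finite degree Zariski closure in finite field combinatorial geometry. J. Combin. Theory Ser. A, 2015.
- [O'D14] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.
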